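# How many anchor patients does a subcohort need? An exact threshold for linear tests built from anchors and controls

Claude

*Autonomous unpublished manuscript*

**Overview & Key Findings:**

- ▶ **Setting:** A subcohort has total variance at most $\sigma^2$ and is linearly separated from known controls by a gap $\gamma$. From $k$ of its members (*anchors*) and the controls, we build a linear test that accepts no control. All results are worst case over subcohorts, control sets and dimensions.
- ▶ **Threshold:** A fixed positive fraction of the subcohort can be guaranteed **if and only if $k>k^*=\sigma^2/(4\gamma^2)$**.
- ▶ **Sensitivity:** Above the threshold, the best guarantee is **$1-\sqrt{k^*/k}$ for random anchors** (in expectation) and **$1-k^*/k$ for chosen anchors** (with a list of candidate tests). Both formulas hold up to additive errors that vanish as $k\to\infty$.
- ▶ **Margin:** If the test must preserve a fraction $\lambda<1$ of the gap, the same statements hold with $1/4$ replaced by an explicit function of $\lambda$.

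## 1. Motivation: Why Count Anchor Patients?

**From One Anchor to Several:** **Worah (*AISTATS*, 2026)** selects a homogeneous subcohort with a semidefinite program organized around one anchor patient. Its guarantees concern sensitivity ($0.820\,\mathrm{OPT}$), specificity and margin preservation (factor $2/\pi$).

That program reads every case. An enrollment rule may have to be written earlier, when only a few index patients and a reference collection of controls are available. We ask how much of a subcohort its anchors determine, and how many anchors are needed before they reveal anyone else.

**What Do Existing Margin Bounds Give?**

- ▶ **Random samples:** For data of radius $R$, support vector machines (SVMs) have error of order $R^2/(k\gamma^2)$. The latest bounds, by **Larsen & Schalburg (2025)** and **Hanneke & Kontorovich (2026)**, are sharp up to constants. Like the perceptron bound of **Novikoff (1962)**, they say nothing until $k$ is about $R^2/\gamma^2$. Under a second-moment assumption, Rademacher bounds give order $\sigma/(\gamma\sqrt k)$ (**Bartlett & Mendelson, 2002**). Variance-to-distance ratios also appear in few-shot learning (**Galanti et al., 2022**).
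- ▶ **Chosen samples:** Coresets of size $O(R^2/((1-\lambda)\gamma^2))$ preserve a fraction $\lambda$ of the gap (**Har-Peled et al., 2007; Gärtner & Jaggi, 2009**). Discarding outliers first gives a missed fraction of order $\sigma^2/(k\gamma^2)$. **Alon et al. (2026)** determine the order of the related weak $\varepsilon$-nets with margin.

The orders of magnitude in our upper bounds are therefore familiar. To our knowledge, the exact threshold, the two limiting curves and their matching lower bounds are new. Since one may take $\sigma\le R$, recovery at $\lambda=0$ begins by one quarter of the classical sample size $R^2/\gamma^2$, and this factor is optimal.

## 2. Abstract Problem, Algorithms & Guarantees

**Abstract Problem Statement:** Let $V\subset\mathbb R^d$ be a finite nonempty set of controls. Let $S=(x_1,\dots,x_n)$ be case profiles, with repeats allowed. Write $\mathbb E_S$ for the average over $S$, $\mu$ for the centroid, and $\|\cdot\|$ for the Euclidean norm. For $\gamma,\sigma>0$, call $S$ a **$(\gamma,\sigma)$-subcohort** if it has:

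1. **Separation:** Some $H(x)=\langle h,x\rangle+h_0$ with $\|h\|=1$ satisfies $H\le0$ on $V$ and $H\ge\gamma$ on $S$.
2. **Homogeneity:** $\mathbb E_S\|x-\mu\|^2\le\sigma^2$.

Up to sign, an integral solution of Worah's program that selects no control gives separation with $\gamma=3\theta$, where $\theta$ is that program's margin.

A **test** is a nonconstant affine function $T(x)=\langle t,x\rangle+t_0$ with $T\le0$ on $V$. Fix $\lambda\in[0,1)$. The test **recovers** $x$ if $T(x)>\lambda\gamma\|t\|$. We write $\operatorname{miss}(T)$ for the fraction of $S$ that it does not recover.

An **anchor rule** is a Borel map from $(V,n,a_1,\dots,a_k)$ to a nonempty list of at most $L(n)$ tests. The function $L$ is arbitrary, but cannot depend on $d$ or $V$. The rule knows $k,\gamma,\sigma,\lambda$, and is credited with the best test on its list. Define

$$m_{\rm rand}(k)=\inf_{\text{rules}}\ \sup_{d,V,S}\ \mathbb E_{a_1,\dots,a_k}\operatorname{miss},\qquad m_{\rm best}(k)=\inf_{\text{rules}}\ \sup_{d,V,S}\ \min_{a_1,\dots,a_k\in S}\operatorname{miss}.$$

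The suprema are over $(\gamma,\sigma)$-subcohorts. Random anchors are independent and uniform in $S$.

**The Critical Number:** The function $(2u^2-1)/u^3$ increases from $0$ to $1$ on $[1/\sqrt2,1]$. Let $u\in[1/\sqrt2,1)$ be the point where it equals $\lambda$, and set

$$c=\frac{u^3}{\sqrt{1-u^2}}\ \ge\frac12,\qquad k^*=\frac{c^2\sigma^2}{\gamma^2},\qquad \beta=\sqrt{\frac{k^*}{k}}.$$

We will use the identities

$$\frac2u-\lambda=\frac1{u^3},\qquad 1-\lambda u=\frac{1-u^2}{u^2}.\tag{1}$$

| Preserved fraction $\lambda$ | Critical number $k^*$ |
|---|---|
| $0$ | $\sigma^2/(4\gamma^2)$ |
| $2/\pi$ | $\approx0.96\,\sigma^2/\gamma^2$ |
| $\lambda\to1$ | $\sim\sigma^2/(2(1-\lambda)\gamma^2)$ |

**Anchored SVM (Algorithm 1):** Output one test, the solution of

$$\min\|t\|^2\quad\text{s.t.}\quad T(a_i)\ge\gamma\ \ (i\le k),\qquad T(v)\le0\ \ (v\in V).$$

This is the hard-margin SVM with its boundary moved to touch the controls. For $k=1$ it is a hard-margin form of the exemplar SVM of **Malisiewicz et al. (2011)**.

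**Scored Anchors (Algorithm 2):** Put $\eta=(1-\lambda)\sigma/(2k)$. For every choice of scores $y_i\in(\gamma+\eta\mathbb Z)\cap[\gamma,\gamma+2\sigma\sqrt n]$, solve the same program with anchor constraints $y_i\le T(a_i)\le y_i+\eta$. List the solutions of the feasible programs. The list has length at most $(1+4k\sqrt n/(1-\lambda))^k$.

If $\|h\|_1\le s$ for a known sparsity budget $s$, either program may also impose $\|t\|_1\le s$. The upper bounds and their proofs are unchanged.

> **Theoretical Guarantees**
>
> **Theorem 1 (threshold).** Let $k\ge1$.
>
> (a) If $k>k^*$, Algorithm 1 with random anchors recovers an expected fraction of every $(\gamma,\sigma)$-subcohort that is at least a positive constant depending only on $k,\lambda,\sigma/\gamma$.
>
> (b) If $k\le k^*$, then for every anchor rule and every $n>k$ there are controls and a $(\gamma,\sigma)$-subcohort of size $n$ for which, whichever anchors are used, no listed test recovers a non-anchor. All cases in this subcohort lie within distance $\sigma$ of their centroid. In particular, $m_{\rm rand}(k)=m_{\rm best}(k)=1$.
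>
> **Theorem 2 (random anchors).** For $k>k^*$ and $k\ge2$,
> $$m_{\rm rand}(k)=\sqrt{k^*/k}\ \pm\ O_\lambda\big(\sqrt{(\log k)/k}\big).$$
> Algorithm 1 attains the upper bound.
>
> **Theorem 3 (chosen anchors).** For $k>k^*$ and $k\ge36$,
> $$\frac{k^*}{k}-\frac2{\sqrt k}\ \le\ m_{\rm best}(k)\ \le\ \frac{k^*}{k}\Big(1+\frac{11}{\sqrt k}\Big).$$
> Algorithm 2 attains the upper bound.

For example, suppose we ask for sensitivity $0.82$, margin factor $2/\pi$ and no accepted control. As $\sigma/\gamma\to\infty$, about $30\,\sigma^2/\gamma^2$ random anchors, or $5.4\,\sigma^2/\gamma^2$ chosen anchors, are necessary and sufficient.

Sections 3–5 prove the upper bounds. Section 6 proves all three lower bounds from one construction.

## 3. Above the Threshold: A Minimum-Norm Test Reaches the Centroid

**Summary: Why Tilting Creates Extra Margin.** A minimum-norm test can tilt away from $h$ only by placing the anchors farther from its boundary. The constant $c$ balances these two effects.

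**Lemma 1.** Let $T$ solve one of the programs above, and suppose $H$ is feasible for that program. Let $\alpha$ be the angle between $t$ and $h$, and put $D=1/\|t\|-\lambda$. Then $0<\|t\|\le\cos\alpha$, and

$$D\ \ge\ \frac{1-u\cos\alpha}{u^3}\ \ge\ \frac{\sin\alpha}{c}.$$

*Proof.* The feasible gradients form a convex set that contains $h$ and excludes $0$. Minimality gives $\langle t,h-t\rangle\ge0$, that is, $\|t\|\le\cos\alpha$.

By AM–GM, $1/\cos\alpha\ge2/u-(\cos\alpha)/u^2$. Together with (1), this gives the first inequality. The second is the Cauchy–Schwarz inequality $u\cos\alpha+\sqrt{1-u^2}\sin\alpha\le1$. ∎

In particular $D\ge1-\lambda>0$, so every anchor is recovered.

**Proof of Theorem 1(a).** Let $\bar a$ be the mean of the anchors, $z=\bar a-\mu$, and $\hat t=t/\|t\|$. Since $T(\bar a)\ge\gamma$, Lemma 1 gives

$$\frac{T(\mu)}{\|t\|}-\lambda\gamma\ \ge\ \gamma D-\langle\hat t,z\rangle\ \ge\ \frac\gamma{u^3}-\Big\langle\hat t,\,z+\frac{\gamma h}{u^2}\Big\rangle\ \ge\ \frac\gamma{u^3}-\Big\|z+\frac{\gamma h}{u^2}\Big\|.$$

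As $\mathbb Ez=0$ and $\beta<1$,

$$\mathbb E\Big\|z+\frac{\gamma h}{u^2}\Big\|^2\le\frac{\sigma^2}k+\frac{\gamma^2}{u^4}=\frac{\vartheta^2\gamma^2}{u^6},\qquad\text{where }\vartheta=\sqrt{u^2+\beta^2(1-u^2)}<1.$$

By Markov's inequality, the norm is at most $(1+\vartheta)\gamma/(2u^3)$ with probability at least $(1-\vartheta)/2$. On this event, $T/\|t\|-\lambda\gamma$ has mean at least $\Delta=(1-\vartheta)\gamma/2$ over $S$, and variance at most $\sigma^2$. By Cantelli's inequality, it is positive on a fraction at least $\Delta^2/(\sigma^2+\Delta^2)$ of $S$. ∎

## 4. Random Anchors: The Square-Root Curve

**Summary: Why We Avoid Symmetrization.** The usual Rademacher argument loses a factor of two. We use instead a one-sided variant of the contraction principle of **Ledoux & Talagrand (1991)**, proved one coordinate at a time as in **Meir & Zhang (2003)**. We claim no novelty for this tool.

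**Lemma 2.** Let $\xi_1,\dots,\xi_n$ be independent, integrable and of mean zero. Let $\mathcal Y\subset\mathbb R^n$ be bounded, and let $\varphi$ be nondecreasing and 1-Lipschitz. Then

$$\mathbb E\sup_{y\in\mathcal Y}\sum_i\xi_i\varphi(y_i)\le\mathbb E\sup_{y\in\mathcal Y}\sum_i\xi_iy_i.$$

*Proof.* By conditioning on all but one variable at a time, it suffices to show

$$\mathbb E\sup_y[g(y)+\xi\varphi(y_1)]\le\mathbb E\sup_y[g(y)+\xi y_1]$$

for bounded $g$. Every mean-zero law is a mixture of mean-zero laws on at most two points. So assume that $\xi=w/p$ with probability $p$ and $\xi=-w/(1-p)$ otherwise, where $w\ge0$. The left side is then

$$\sup_{y,y'}\big[p\,g(y)+(1-p)g(y')+w(\varphi(y_1)-\varphi(y_1'))\big],$$

and the right side is the same expression with $\varphi$ replaced by the identity.

If $y_1\ge y_1'$, this replacement does not decrease the bracket. Otherwise the bracket is at most $\sup g$, and taking $y=y'$ shows that the right side is at least $\sup g$. ∎

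**Proof of the upper bound in Theorem 2.** Normalize the output of Algorithm 1 to

$$F=\frac{T/\|t\|-\lambda\gamma}{D}.$$

Then $F\ge\gamma$ on the anchors and $F\le0$ on missed cases. By Lemma 1, its gradient is $w+\rho h$ with $\|w\|\le c$ and $0\le\rho\le1/(1-\lambda)$.

Let $\varphi(y)=\min(\max(y,0),\gamma)$, and let $\mathbb E_A$ denote the average over the anchors. Define

$$Z(\rho,y)=\sup_{\|w\|\le c}(\mathbb E_A-\mathbb E_S)\,\varphi\big(\langle w+\rho h,x-\mu\rangle+y\big).$$

Since $\mathbb E_A\varphi(F)=\gamma$ and $\mathbb E_S\varphi(F)\le\gamma(1-\operatorname{miss}(T))$,

$$\gamma\operatorname{miss}(T)\le Z(\rho,F(\mu)).\tag2$$

▶ **Fixed $\rho$ and $y$.** Extend the anchors to an infinite independent sequence. Keep the first $N$, where $N$ is an independent Poisson variable with mean $k$. This changes the sum of any $[0,\gamma]$-valued function over the anchors by at most $\gamma|N-k|$.

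The numbers $N_i$ of draws of the cases $x_i$ are now independent Poisson variables with mean $k/n$. Apply Lemma 2 with $\xi_i=N_i-k/n$. The terms involving $\rho$ and $y$ have mean zero, so

$$k\,\mathbb EZ(\rho,y)\le\gamma\,\mathbb E|N-k|+c\,\mathbb E\Big\|\sum_i\xi_i(x_i-\mu)\Big\|\le(\gamma+c\sigma)\sqrt k.$$

Thus $\mathbb EZ(\rho,y)\le\gamma(\beta+k^{-1/2})$.

▶ **The range of $\rho$ and $y$.** The gradient of $F$ has norm at most $\Gamma=c+1/(1-\lambda)$. If $F(\mu)>\Gamma\sigma\sqrt k$, Chebyshev's inequality gives $\operatorname{miss}(T)\le1/k$. Also $F(\mu)\ge-\Gamma\|\bar a-\mu\|$, so the event $F(\mu)<-\Gamma\sigma\sqrt k$ has probability at most $1/k^2$.

Since $\beta<1$ and $c\ge1/2$, we have $\sigma\le2\gamma\sqrt k$. At a cost of $2/k$ in the expected miss, we may therefore restrict (2) to the rectangle $[0,\Gamma]\times[-2\Gamma\gamma k,2\Gamma\gamma k]$.

▶ **A grid.** Cover the rectangle by a grid with spacings $1/k$ and $\gamma/k$. It has $O_\lambda(k^3)$ points. Rounding to the grid changes $Z$ by at most $k^{-1}(\mathbb E_A+\mathbb E_S)(\|x-\mu\|+\gamma)$, whose expectation is at most $6\gamma/\sqrt k$.

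Changing one anchor changes each $Z(\rho,y)$ by at most $\gamma/k$. By McDiarmid's inequality, the expected maximum of $(Z-\mathbb EZ)_+$ over the grid is $O_\lambda(\gamma\sqrt{(\log k)/k})$.

Substituting these estimates into (2) gives $\mathbb E\operatorname{miss}(T)\le\beta+O_\lambda(\sqrt{(\log k)/k})$. ∎

## 5. Chosen Anchors: Selection Squares the Missed Fraction

**Summary: Why Scores Help.** The scores force $T$ to agree closely with $H$ on the anchors. We choose anchors for which this implies agreement in mean square over all of $S$.

The selection uses the barrier method of **Batson, Spielman & Srivastava (2012)** and **Spielman & Srivastava (2012)**. See also **Ravichandran (2020)** for principal submatrices. We include a proof of the form we need.

**Lemma 3.** Let $Q$ be a symmetric $n\times n$ matrix whose eigenvalues exceed $b$, and suppose $\operatorname{tr}(Q-bI)^{-1}\le\Phi$. For every $k<n$, some principal submatrix of order $n-k$ has all eigenvalues greater than $b+k/\Phi$.

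*Proof.* Let $n\ge2$ and $\delta=1/\Phi$. It suffices to delete one index so that the hypotheses hold with $b+\delta$ in place of $b$.

Each eigenvalue $q$ has $1/(q-b)<\Phi$, so $G=(Q-(b+\delta)I)^{-1}$ is positive definite. Its eigenvalues $g_i$ satisfy $\sum_i g_i/(1+\delta g_i)\le\Phi$. By Cauchy–Schwarz,

$$(\operatorname{tr}G)^2\le\Phi\sum_ig_i(1+\delta g_i)=\Phi\operatorname{tr}G+\operatorname{tr}G^2.$$

Delete an index $j$ with $(G^2)_{jj}/G_{jj}\ge\operatorname{tr}G^2/\operatorname{tr}G$. The remaining matrix $Q'$ has eigenvalues above $b+\delta$, by interlacing. The Schur complement formula gives

$$\operatorname{tr}(Q'-(b+\delta)I)^{-1}=\operatorname{tr}G-\frac{(G^2)_{jj}}{G_{jj}}\le\Phi.\qquad∎$$

**Proof of the upper bound in Theorem 3.** Lower $H$ by a constant so that $\min_SH=\gamma$. Every case is within $\sigma\sqrt n$ of $\mu$, so $H\le\gamma+2\sigma\sqrt n$ on $S$. For any anchors, rounding the values $H(a_i)$ down to the score grid therefore gives a program for which $H$ is feasible. If $n\le k$, use every case as an anchor. Assume now that $n>k$.

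▶ **Choosing the anchors.** Let $X$ be the matrix with rows $x_i-\mu$. Let $\Pi$ be the orthogonal projector of $\mathbb R^n$ onto $\operatorname{span}\{\mathbf 1,Xh\}^\perp$. Put

$$\varepsilon^2=\frac{\sigma^2}{\sqrt k},\qquad \omega^2=\sigma^2+\varepsilon^2,\qquad B=\Pi\,[X\ \ \varepsilon I_n],\qquad Q=n(BB^{\mathsf T})^+,$$

where $+$ denotes the pseudoinverse. The matrix $Q$ has the same range as $\Pi$, so it has at most two zero eigenvalues. The reciprocals of its other eigenvalues sum to $\operatorname{tr}(BB^{\mathsf T})/n\le\omega^2$.

Lemma 3 thus applies with $b=-\sqrt k/\omega^2$ and $\Phi=\omega^2(1+2/\sqrt k)$. It gives a set $A$ of $k$ indices such that

$$f^{\mathsf T}Qf\ge\frac{k-3\sqrt k}{\omega^2}\|f\|^2\qquad\text{whenever }f\in\mathbb R^n\text{ vanishes on }A.\tag3$$

Use these cases as anchors, and let $T$ be the test for the rounded scores.

▶ **Counting missed cases.** Write the vector $((H-T)(x_i))_i$ as $f+e$, where $f$ vanishes on $A$ and $e$ is supported on $A$. Then $\|e\|^2\le k\eta^2$.

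Let $t_\perp$ be the component of $t$ orthogonal to $h$. Since $\Pi$ annihilates $\mathbf 1$ and $Xh$, we have $\Pi f=-B(t_\perp,e/\varepsilon)$. The matrix $B^{\mathsf T}(BB^{\mathsf T})^+B$ is an orthogonal projector, so

$$f^{\mathsf T}Qf\le n\Big(\|t_\perp\|^2+\frac{k\eta^2}{\varepsilon^2}\Big)=n\Big(\|t_\perp\|^2+\frac{(1-\lambda)^2}{4\sqrt k}\Big).$$

Put $\chi=1-\lambda\|t\|=D\|t\|\ge1-\lambda$. Lemma 1 gives $\|t_\perp\|\le c\chi$. As $c\ge1/2$, it follows that $f^{\mathsf T}Qf\le nc^2\chi^2(1+k^{-1/2})$.

A missed case $x_i$ is not an anchor and has $f_i\ge\gamma\chi$. Hence $\|f\|^2\ge n\gamma^2\chi^2\operatorname{miss}(T)$. By (3), for $k\ge36$,

$$\operatorname{miss}(T)\le\beta^2\,\frac{(1+k^{-1/2})^2}{1-3k^{-1/2}}\le\beta^2\Big(1+\frac{11}{\sqrt k}\Big).\qquad∎$$

## 6. Lower Bounds: Hiding the Subcohort Behind a Random Polytope

**Summary: Why the Constants Cannot Be Improved.** The controls are the vertices of a polytope cut out by exponentially many random halfspaces. The subcohort lies beyond one of them. The number of halfspaces must meet two competing requirements:

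- ▶ **Enough to hide the subcohort:** The anchors must not reveal which halfspace is the right one.
- ▶ **Few enough to leave a large polytope:** The polytope must come within $\lambda\gamma$ of the best prediction of a new case.

When the anchors are too few, both requirements hold at an exponential rate just above the capacity of a Gaussian channel. For the first we use the soft-covering argument of **Wyner (1975)** and **Han & Verdú (1993)**.

**Proposition 4.** Fix $\lambda,\gamma$, an integer $r$, and noise levels $\tau_1,\dots,\tau_n>0$. Call $A\subseteq\{1,\dots,n\}$ *light* if $\sum_{l\in A}\tau_l^{-2}<c^2/\gamma^2$. For each $d$ there are random controls $V$ and random cases $x_i=\nu+\tau_iz_i$, with $z_i$ independent $\mathcal N(0,I_d/d)$, having the following properties as $d\to\infty$.

(a) With probability tending to 1, the cases are separated from $V$ with gap $\gamma$.

(b) Fix a light set $A$ and $i\notin A$. For each $d$, fix any Borel map from $(V,(x_l)_{l\in A})$ to at most $r$ affine functions. With probability tending to 1, there is one point $v\in\operatorname{conv}V$ such that each of these functions satisfies

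$$|T(x_i)-T(v)|\le\lambda\gamma\|t\|.$$

In particular, no test among them recovers $x_i$.

*Proof.* There are finitely many light sets. We may therefore rescale all lengths so that $\gamma<c$ and $\sum_{l\in A}\tau_l^{-2}<1$ for every light $A$. Limits of random variables below are in probability.

▶ **Construction.** Put

$$\zeta=\frac{c}{u^2}=\frac u{\sqrt{1-u^2}},\qquad \ell=\zeta u-\lambda\gamma.$$

Then $1+\zeta^2=1/(1-u^2)$ and $0<\ell<\zeta$. By (1) and $\gamma<c$,

$$u\ell+\gamma=c+\gamma(1-\lambda u)<c\Big(1+\frac{1-u^2}{u^2}\Big)=\zeta.$$

So we can fix $u<u_1<u_2<1$, $\delta>0$ and $b$ with

$$u_2\ell+\delta\le b<\zeta-\gamma,\qquad \ell+\delta\le\zeta.$$

Let $M=\lceil(1-u_1^2)^{-d/2}\rceil$. Draw a code $\mathcal C=(\nu_1,\dots,\nu_M)$ of independent $\mathcal N(0,\zeta^2I_d/d)$ vectors. Let $V$ be the vertex set of the polytope

$$K=\{v\in[-\zeta,\zeta]^d:\ \langle\nu_j,v\rangle\le b\|\nu_j\|\text{ for all }j\}.$$

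Take $\nu=\nu_J$ for a uniform index $J$. The code, $J$ and the $z_i$ are independent.

The function $H(x)=\langle\nu,x\rangle/\|\nu\|-b$ is nonpositive on $V$, and $H(x_i)\to\zeta-b>\gamma$. This proves (a).

▶ **Reducing the anchors to one observation.** Add an auxiliary observation $x_*=\nu+\tau_*z_*$ with fresh noise, choosing $\tau_*$ so that $\sum_{l\in A\cup\{*\}}\tau_l^{-2}=1$. Then

$$Y=\sum_{l\in A\cup\{*\}}\tau_l^{-2}x_l=\nu+z,\qquad z\sim\mathcal N(0,I_d/d).$$

The differences $\Omega=(x_l-Y)_{l\in A}$ are jointly Gaussian with $z$ and uncorrelated with it. They are therefore independent of $(\mathcal C,J,z,z_i)$. The affine functions in (b) are determined by $(\mathcal C,Y,\Omega)$.

▶ **The polytope contains a ball in the direction of $Y$.** Write $\hat Y=Y/\|Y\|$. The cosine of the angle between $\nu_J$ and $Y$ tends to $\zeta/\sqrt{1+\zeta^2}=u$.

Every other codeword is independent of $Y$. Its cosine with $Y$ exceeds $u_2$ with probability at most $(1-u_2^2)^{(d-1)/2}$. Indeed, the corresponding spherical cap lies in a ball of radius $\sqrt{1-u_2^2}$, and surface area is monotone on convex bodies.

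By a union bound, all $M$ cosines are at most $u_2$ with probability tending to 1. On that event,

$$K\text{ contains the ball of radius }\delta\text{ about }\ell\hat Y.\tag4$$

▶ **Knowing the code does not improve prediction.** Let $Y'=\nu+\Lambda z'$ be a further observation with fresh noise $z'\sim\mathcal N(0,I_d/d)$, and put $W=(Y,Y')$. The mutual information between $\nu$ and $W$, per coordinate, is

$$\iota=\tfrac12\ln\big(1+\zeta^2(1+\Lambda^{-2})\big).$$

As $\Lambda\to\infty$, this tends to $-\frac12\ln(1-u^2)$. Fix $\Lambda$ and $\iota'$ so that $\iota<\iota'<-\frac12\ln(1-u_1^2)$.

Let $\psi(\nu,W)$ be the conditional density of $W$ given $\nu$, divided by the marginal density of $W$. The law of $(\mathcal C,W)$ has density $M^{-1}\sum_j\psi(\nu_j,W)$ with respect to the product of its two marginals. Split $\psi=\psi_1+\psi_2$, where $\psi_2=\psi\,\mathbf 1\{\psi>e^{d\iota'}\}$, and let $\mathbb E_0$ denote expectation under the product law.

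The number $\mathbb E_0\psi_2$ is the probability, under the true law, that $\ln\psi(\nu,W)>d\iota'$. It tends to 0 by the law of large numbers. Under the product law and given $W$, the terms $\psi_1(\nu_j,W)$ are independent and have second moment at most $e^{d\iota'}$. Hence

$$\mathbb E_0\Big|\frac1M\sum_j\psi(\nu_j,W)-1\Big|\le\sqrt{e^{d\iota'}/M}+2\,\mathbb E_0\psi_2\longrightarrow0.$$

So the total variation distance between the two laws tends to 0. This remains true after adjoining the independent variable $\Omega$.

Now let $e$ be a unit vector determined by $(\mathcal C,Y,\Omega)$. The Gaussian vector $Y'-u^2Y$ is uncorrelated with $Y$, because $\zeta^2=u^2(1+\zeta^2)$. Under the product law it is independent of $(\mathcal C,Y,\Omega)$ and has covariance $O(1/d)I_d$. Thus $\langle e,Y'-u^2Y\rangle\to0$ under the product law, and therefore also under the true law.

Under the true law, $Y'-x_i=\Lambda z'-\tau_iz_i$ is independent of $e$, so $\langle e,Y'-x_i\rangle\to0$. Subtracting gives

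$$\langle e,x_i-u^2Y\rangle\to0.\tag5$$

▶ **Finding $v$.** Let $P$ be the orthogonal projector onto the span of the at most $r$ gradients. Apply (5) to an orthonormal basis of that span. Since $\|u^2Y\|\to\zeta u=\ell+\lambda\gamma$, we obtain $\|P(x_i-(\ell+\lambda\gamma)\hat Y)\|\to0$. By (4),

$$v=\ell\hat Y+P\big(x_i-(\ell+\lambda\gamma)\hat Y\big)$$

lies in $K=\operatorname{conv}V$ with probability tending to 1. For each of the affine functions, $T(x_i)-T(v)=\lambda\gamma\langle t,\hat Y\rangle$. This proves (b). ∎

In each application below, fix the rule and the size $n$, set $r=L(n)$, and let $d\to\infty$. There are finitely many tuples of anchor indices and finitely many cases. For large $d$, a single realization therefore satisfies (a), every instance of (b) for this rule, and the variance bound that we verify.

**Proof of Theorem 1(b).** Take all $\tau_i=\tau$, where $\sigma^2<\tau^2<\sigma^2n/(n-1)$. Then $\|x_i-\mu\|^2\to\tau^2(n-1)/n<\sigma^2$ for every $i$. Every set of at most $k$ indices is light, because $k/\tau^2<k^*/\sigma^2=c^2/\gamma^2$. So no non-anchor is recovered. ∎

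**Proof of the lower bounds in Theorems 2 and 3.** Fix a rational $p\in(0,1)$ and an $n$ with $pn$ an integer. Put $\tau^2=\sigma^2/(p+k^{-1/2})$. Apply Proposition 4 to $pn$ *hard* cases with noise level $\tau$ and one *easy* case with noise level $\tau k^{-1/4}$.

Let $S$ consist of the hard cases and $(1-p)n$ copies of the easy case. Then

$$\mathbb E_S\|x-\mu\|^2\le\mathbb E_S\|x-\nu\|^2\longrightarrow\tau^2\big(p+(1-p)k^{-1/2}\big)<\sigma^2.$$

The easy case together with at most $j$ hard cases forms a light set whenever

$$(j+\sqrt k)(p+k^{-1/2})<k^*.\tag6$$

If (6) holds and at most $j$ anchors are hard, every listed test misses a fraction at least $p-k/n$.

- ▶ **Chosen anchors:** Take $j=k$. Since $\beta<1$, condition (6) holds for all $p<\beta^2-2/\sqrt k$.
- ▶ **Random anchors:** Take $j=kp+\sqrt{k\ln k}$. By Hoeffding's inequality, at most $j$ anchors are hard with probability at least $1-k^{-2}$. Condition (6) holds for all $p<\beta-(1+\sqrt{\ln k})/\sqrt k$.

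Let $n\to\infty$, and then let $p$ approach its upper limit. This gives

$$m_{\rm best}(k)\ge\beta^2-\frac2{\sqrt k},\qquad m_{\rm rand}(k)\ge\beta-\frac{1+\sqrt{\ln k}}{\sqrt k}-\frac1{k^2}.$$

If the upper limit for $p$ is not positive, the corresponding bound is trivial. ∎

> **Dual-Hyperplane Summary**
>
> For $\lambda=0$, the point $v$ agrees exactly with $x_i$ on every affine function that the rule produces. All three lower bounds at $\lambda=0$ therefore also hold for intersections of two halfspaces, and for any Boolean combination of $L(n)$ halfspaces, provided the accepted region avoids the convex hull of the controls.

## 7. Caveats & Future Work

**A. Scope of the Results.**

- ▶ **Information model:** The lower bounds concern tests built from anchors and controls. Other cases may be used to select the anchors and to choose from the list. The bounds do not apply to an algorithm that optimizes over every case, such as Worah's SDP.
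- ▶ **Worst-case instances:** The construction uses high dimension, a very large control set and a dense separator. A fixed 20-gene panel may need fewer anchors.
- ▶ **Precision:** The threshold in Theorem 1 is exact for every $k$. Theorems 2 and 3 determine the limits as $k\to\infty$ with $k/k^*$ fixed. They do not determine the decay rate as $k\to\infty$ with $k^*$ fixed.
- ▶ **Specificity:** Zero false positives refers to the supplied controls and their convex hull. No clinical data were analyzed.

**B. Future Work:**

- ▶ **1. Unscored Anchors:** Decide whether Algorithm 1 with the best anchors already attains the curve $k^*/k$.
- ▶ **2. Bounded Radius:** Theorem 1 gives the same threshold when $\sigma$ bounds the distance of every case from the centroid. The exact curves above the threshold remain open under that stronger assumption.

**References:** Worah, *A Goemans-Williamson type algorithm for identifying subcohorts in clinical trials* (*AISTATS*, 2026, and accompanying poster); Alon, Hanneke, Moran & Waknine (arXiv:2610.24336, 2026); Bartlett & Mendelson (*JMLR*, 2002); Batson, Spielman & Srivastava (*SIAM J. Comput.*, 2012); Galanti, György & Hutter (*ICLR*, 2022); Gärtner & Jaggi (*SoCG*, 2009); Han & Verdú (*IEEE Trans. Inf. Theory*, 1993); Hanneke & Kontorovich (arXiv:2609.17845, 2026); Har-Peled, Roth & Zimak (*IJCAI*, 2007); Larsen & Schalburg (arXiv:2502.13692, 2025); Ledoux & Talagrand (*Probability in Banach Spaces*, 1991); Malisiewicz, Gupta & Efros (*ICCV*, 2011); Meir & Zhang (*JMLR*, 2003); Novikoff (*Symp. Math. Theory of Automata*, 1962); Ravichandran (*IMRN*, 2020); Spielman & Srivastava (*Israel J. Math.*, 2012); Wyner (*IEEE Trans. Inf. Theory*, 1975).

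**AI Use Statement:** An AI system derived the results and wrote this paper.
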